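\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Gn}{\mathbb{G}_{n}}

\begin{document}

\title{A Short Proof of the Validity of the Projected Score Test with
Infinite Dimensional Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sancetta (2016) tests a subspace restriction in a reproducing kernel
Hilbert space (RKHS) by a score statistic whose instruments are
orthogonalized by ridge regression. His main theorem gives the null limit
of the statistic, a weighted sum of chi-square variables, and shows that
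the weights can be estimated. A short proof is given here. One convexity
inequality shows that the fitted score is $o_p(n^{-1/2})$ uniformly over
the unit ball of the null space. The estimated projection therefore only
has to stay bounded in RKHS norm, and this follows from its normal
equation. A variance bound and a scalar central limit theorem replace the
entropy calculations and chaining inequalities. The proof needs no decay
condition on the kernel and allows a wider range of penalties.
\end{abstract}

\section{Introduction}

Consider a lender who models the log-odds of default as a sum of smooth
functions of $K$ borrower characteristics, and who asks whether the first
characteristic enters linearly. She fits the restricted model and checks
whether its residuals are correlated with nonlinear functions of that
characteristic. The other $K-1$ functions were fitted on the same data,
and their estimation error distorts these correlations. To remove the
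distortion, she first regresses each test function on the restricted
model and keeps the residual.

Sancetta (2016), henceforth S16, justifies this procedure for smooth
convex losses on an RKHS and beta mixing data. The main result there is
Theorem 4, on the feasible test. It is accompanied by Theorem 3 and
Corollary 1, where the projection is known, and Corollary 2, where the
regression weights are known. Theorem \ref{Theorem_main} below contains
all four. The projection is understood as it is defined in S16, that is,
as an element of the null space. Section \ref{Section_projection} shows
that the result is false otherwise.

The difficulty is that the error in the estimated projection depends on
the sample and multiplies the fitted score. S16 bounds the fitted score by
$O_p(n^{-1/2})$, and must then show that the estimated projection
approaches a penalized population projection in RKHS norm. Here the work
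is divided differently. Over the unit ball of the null space the fitted
score is in fact $o_p(n^{-1/2})$, even when the norm constraint binds.
Hence any error in the projection is harmless if its norm is bounded. The
inequality that proves this also bounds the Taylor remainder, so no
separate study of convergence rates is required.

\subsection{Relation to the Literature}

The proof in S16 runs through its Theorems 1 and 2 and Lemmas 2--17. It
obtains entropy bounds from Gaussian small ball estimates (Li and Linde,
1999), and applies the invariance principle and maximal inequality of
Doukhan et al. (1995). It also uses a rate theorem for M-estimators (van
der Vaart and Wellner, 2000) and stability results for penalized
estimators (Steinwart and Christmann, 2008). None of these is used below.
Sancetta (2022) is a later treatment of the problem. I have not had access
to it, so all comparisons and numbering refer to S16; Sun and Dubey (2026)
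place it among the methods that rest on empirical process conditions.

Orthogonalizing a score goes back to Neyman (1959). Among recent kernel
tests with infinite dimensional nuisance parameters, Escanciano (2026)
uses cross-fitting, and Sun and Dubey (2026) use the full sample under
entropy conditions. Both assume independent observations and rate
conditions on the nuisance estimators, and their statistics differ from
the present one.

The closest antecedent of the main step is Nickl (2007); see also Gach and
P\"{o}tscher (2011). For density estimation by maximum likelihood over a
Sobolev ball, Nickl shows that the fitted score is negligible by
perturbing the true parameter, which is interior, instead of the
estimator, which is not. Lemma \ref{Lemma_score} borrows this device.
Those papers combine it with entropy based rates, whereas tightness is
enough here. Shah and Peters (2020) use the related fact that kernel ridge
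regression can achieve in-sample squared error $o_p(n^{-1/2})$ when the
eigenvalues are merely summable. The ingredients of Lemma
\ref{Lemma_averages} are classical: the covariance argument of Yoshihara
(1976) and tightness by finite dimensional approximation (de Acosta,
1970). The contribution of this paper is to combine these ideas so that
convergence of the projection in RKHS norm is never needed.

\subsection{Outline}

Section \ref{Section_problem} defines the test and Section
\ref{Section_analysis} states the theorem. Section
\ref{Section_discussion} compares the statement with S16. The complete
proof is in Appendix \ref{Section_proofs}. Appendix
\ref{Section_details} verifies a counterexample and plays no part in that
proof.

\section{The Inference Problem\label{Section_problem}}

The observations $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, have common law $P$ and
empirical measure $P_n$. Write $Pf=\int f\,dP$ and
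$\Gn=\sqrt{n}(P_n-P)$. If $f$ depends on the sample, the sample is held
fixed in $Pf$. The $L_p(P)$ norm is $|f|_p$, the supremum norm is
$|f|_\infty$, and $|f|_{2,n}=(P_nf^2)^{1/2}$. The symbol $\lesssim$
hides a constant that does not depend on $n$ or on the sample.

\subsection{The Estimation Problem}

Let $\cH$ be an RKHS of functions of $x$ with kernel $C$, inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. It stands for the
additive space $\cH^K$ of S16; additivity will not matter. With
$\Phi(x)=C(\cdot,x)$ and $c_K=\sup_x\sqrt{C(x,x)}$, we have
\[
f(x)=\langle f,\Phi(x)\rangle,\qquad\|\Phi(x)\|\le c_K,\qquad
|f|_\infty\le c_K\|f\|.
\]
The restriction is given by a linear subspace $\cR_0\subseteq\cH$. The
closed balls of radius $B$ in these spaces are $\cH(B)$ and $\cR_0(B)$.

For a loss $L(z,t)$, set $\ell_\mu(z)=L(z,\mu(x))$, and let
$\partial^k\ell_\mu(z)$ be the $k^{th}$ derivative of $L(z,\cdot)$ at
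$\mu(x)$. Fix $B<\infty$ and let $\mu_0$ minimize $P\ell_\mu$ over
$\cH(B)$. The null hypothesis is
\begin{equation}
\mu_0\in\cR_0,\qquad\|\mu_0\|<B.\label{EQ_null}
\end{equation}
The restricted estimator is any measurable $\mu_{n0}\in\cR_0(B)$ with
\begin{equation}
e_n:=P_n\ell_{\mu_{n0}}-\inf_{\mu\in\cR_0(B)}P_n\ell_\mu=o_p(n^{-1}).
\label{EQ_estimator}
\end{equation}

\subsection{The Testing Problem}

The population and sample projections of a test function $h\in\cH$ are
\begin{align}
\Pi_0h&=\arg\min_{\nu\in\cR_0}P\,\partial^2\ell_{\mu_0}(h-\nu)^2,
\label{EQ_projection}\\
\Pi_nh&=\arg\min_{\nu\in\cR_0}\left\{P_nW_n(h-\nu)^2+\rho\|\nu\|^2\right\},
\label{EQ_ridge}
\end{align}
where $\rho=\rho_n>0$. The weight is $W_n=\partial^2\ell_{\mu_{n0}}$. If
$w(x)=\mathbb{E}[\partial^2\ell_{\mu_0}(Z)|X=x]$ is known, $W_n=w$ may be
used instead. Define
\begin{align*}
\Sigma(h,h')&=P(\partial\ell_{\mu_0})^2(h-\Pi_0h)(h'-\Pi_0h'),\\
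\Sigma_n(h,h')&=P_n(\partial\ell_{\mu_{n0}})^2(h-\Pi_nh)(h'-\Pi_nh').
\end{align*}
For a set $\cF$ of $R$ test functions, the statistic is
\[
\hat S_n=\frac1R\sum_{h\in\cF}
\left[\sqrt nP_n\partial\ell_{\mu_{n0}}(h-\Pi_nh)\right]^2,
\]
and $S_n$ is the same expression with $\Pi_0$ in place of $\Pi_n$. Let
$\omega_k$ and $\omega_{nk}$ be the ordered eigenvalues of the matrices
$(\Sigma(h,h')/R)_{h,h'\in\cF}$ and $(\Sigma_n(h,h')/R)_{h,h'\in\cF}$.
With $N_1,\dots,N_R$ i.i.d. standard normal and independent of the data,
put
\[
S=\sum_{k=1}^R\omega_kN_k^2,\qquad\hat S=\sum_{k=1}^R\omega_{nk}N_k^2.
\]
Critical values are obtained by simulating $\hat S$.

\section{Asymptotic Analysis\label{Section_analysis}}

\subsection{Conditions}

Let $\Delta_k(z)=\sup_{|t|\le c_KB}|\partial^kL(z,t)/\partial t^k|$.

\begin{condition}\label{Condition_kernel}
The kernel is bounded and measurable, and $\cH$ is separable.
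\end{condition}

\begin{condition}\label{Condition_loss}
On $|t|\le c_KB$, the loss has three derivatives in $t$, and
$\partial^2L(z,t)/\partial t^2\ge c$ for a constant $c>0$. Moreover,
$|\Delta_2|_\infty+|\Delta_3|_\infty<\infty$ and
$P(\Delta_0+\Delta_1^p)<\infty$ for some $p>2$.
\end{condition}

\begin{condition}\label{Condition_mixing}
The observations are stationary, and their beta mixing coefficients
satisfy $\sum_{j\ge1}\beta(j)^{1-2/p}<\infty$.
\end{condition}

\begin{condition}\label{Condition_uncorrelated}
For each $h\in\cH$, the variables $\partial\ell_{\mu_0}(Z_i)h(X_i)$ are
serially uncorrelated.
\end{condition}

\subsection{Testing Functional Restrictions}

\begin{theorem}\label{Theorem_main}
Assume Conditions \ref{Condition_kernel}--\ref{Condition_uncorrelated},
(\ref{EQ_null}) and (\ref{EQ_estimator}). Use either weight in
(\ref{EQ_ridge}), and a possibly random penalty with
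\begin{equation}
\rho=o_p(1),\qquad n^{-1/2}/\rho=O_p(1).\label{EQ_penalty}
\end{equation}
Let $\cF$ be a fixed finite subset of $\cH(1)$, or the whole of $\cH(1)$,
on which the projection (\ref{EQ_projection}) is defined.
\begin{enumerate}
\item Both for $\Pi=\Pi_0$ and for $\Pi=\Pi_n$,
\begin{equation}
\sup_{h\in\cF}\left|\sqrt nP_n\partial\ell_{\mu_{n0}}(h-\Pi h)
-\sqrt nP_n\partial\ell_{\mu_0}(h-\Pi_0h)\right|=o_p(1),
\label{EQ_expansion}
\end{equation}
and $h\mapsto\sqrt nP_n\partial\ell_{\mu_{n0}}(h-\Pi h)$ converges weakly
in $l^\infty(\cF)$ to a centered Gaussian process with covariance
$\Sigma$.
\item If $\cF$ is finite, then $\omega_{nk}\to\omega_k$ in probability
for each $k$, and $S_n$, $\hat S_n$ and $\hat S$ all converge in
distribution to $S$.
\end{enumerate}
\end{theorem}

\section{Discussion\label{Section_discussion}}

\subsection{Remarks on Conditions}

The conditions of S16 imply those above. There, the kernel is continuous
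on a compact metric space, which gives Condition \ref{Condition_kernel}.
The mixing coefficients are $O(j^{-\beta})$ with $\beta>p/(p-2)$, which
gives Condition \ref{Condition_mixing}. Conditions \ref{Condition_loss}
and \ref{Condition_uncorrelated} are contained in Conditions 2 and 4 of
S16. Three assumptions of S16 are dropped: a series expansion of the
kernel with coefficients $O(v^{-2\eta})$, the moment bound
$P\Delta_1^{2p}<\infty$, and the restriction on the correlation between
additive components.

Theorem 4 of S16 requires $\eta>3/2$, $\rho n^{1/(2\eta)}\to0$ and
$\rho n^{(2\eta-1)/(4\eta)}\to\infty$. Its Corollary 2 requires
$\rho n^{1/(2\eta)}\to0$ and $\rho n^{1/2}\to\infty$. Both ranges satisfy
(\ref{EQ_penalty}). Theorem \ref{Theorem_main} also allows
$\rho=n^{-1/2}$, whatever the smoothness of the kernel and whether or not
$w$ is known.

Some misprints in the main text of S16 have been resolved in agreement
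with its proofs. The factor $\sqrt n$, present in its equation (6), is
restored. The exponent printed as $\lambda$ in the conditions on $\rho$
is $\eta$. The projection is weighted by $\partial^2\ell$ and the
covariance by $(\partial\ell)^2$; the two symbols are interchanged in
places. Finally, absence of correlation includes lag one, as the formula
for $\Sigma$ requires.

\subsection{Remarks on the Projection\label{Section_projection}}

The statements of S16 presuppose that the minimizer in
(\ref{EQ_projection}) exists, and its proof uses $\Pi_0h\in\cR_0$
explicitly (Lemma 10). That lemma further asserts $\|\Pi_0h\|\le\|h\|$,
which can fail. For example, take $C(s,t)=1+st$, $X$ uniform on $[0,1]$,
the square loss and $\cR_0=\mathrm{span}\{x\}$. Then $h=1$ has norm one,
while $\Pi_0h=3x/2$ has norm $3/2$. The proof below does not use this
assertion.

Existence is automatic if $\cR_0$ is finite dimensional. In general it is
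a smoothness requirement. One might hope to avoid it by reading $\Pi_0$
as the projection on the $L_2$ closure of $\cR_0$. Under that reading,
Theorem 4 of S16 would be false.

\begin{example}\label{Example_closure}
On the compact set $\{0\}\cup\{1/v:v\ge1\}$, let $\varphi_v$ be the
indicator of the point $1/v$. Let $\cR_0$ have kernel
$C_0(s,t)=\sum_{v\ge1}v^{-4}\varphi_v(s)\varphi_v(t)$, and let $C=1+C_0$.
The data are i.i.d. with $\Pr(X=0)=1/2$, $\Pr(X=1/v)\propto v^{-6/5}$ and
$Y=\mu_0(X)+\varepsilon$, where $\mu_0=\sum_vv^{-13/5}\varphi_v$ and
$\varepsilon$ is standard normal and independent of $X$. Take
$L(z,t)=(y-t)^2/2$, any $B>\|\mu_0\|$, and the single test function
$h=1$. Conditions 1--4 of S16 hold with $K=1$ and $\eta=2$, and so does
(\ref{EQ_null}). The projection of $h$ on the $L_2$ closure of $\cR_0$ is
$1_{\{x\ne0\}}\notin\cR_0$. For the exact restricted minimizer and every
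penalty satisfying (\ref{EQ_penalty}), $\hat S_n\to\infty$ in
probability.
\end{example}

\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix 1: Proofs\label{Section_proofs}}

The assumptions of Theorem \ref{Theorem_main} are in force. Abbreviate
\[
s=\partial\ell_{\mu_0},\qquad s_n=\partial\ell_{\mu_{n0}},\qquad
W=\partial^2\ell_{\mu_0},\qquad\delta=\mu_{n0}-\mu_0\in\cR_0(2B),
\]
and, for $h\in\cF$,
\[
g=h-\Pi_0h,\qquad d=\Pi_nh-\Pi_0h\in\cR_0.
\]
Since $\mu_0$ is an interior minimizer and $\Delta_1$ is integrable, the
first order conditions for $\mu_0$ and $\Pi_0h$ are
\begin{equation}
Psf=0\quad(f\in\cH),\qquad PWg\nu=0\quad(\nu\in\cR_0).\label{EQ_foc}
\end{equation}

We may take $\cR_0$ closed in $\cH$, because passing to its closure
changes none of the infima in (\ref{EQ_estimator})--(\ref{EQ_ridge}). We
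may also take
\begin{equation}
\sup_{h\in\cF}\|\Pi_0h\|<\infty.\label{EQ_bounded}
\end{equation}
This is trivial for finite $\cF$. If $\cF=\cH(1)$, then (\ref{EQ_foc})
determines $\Pi_0h$, for every $h\in\cH$, modulo the closed subspace
$\mathcal N=\{\nu\in\cR_0:P\nu^2=0\}$. The version does not matter: by
separability, almost surely all elements of $\mathcal N$ vanish at all
the $X_i$. The version orthogonal to $\mathcal N$ is linear in $h$, and
its graph is closed because (\ref{EQ_foc}) is preserved under limits.
The closed graph theorem gives (\ref{EQ_bounded}).

\subsection{Sample Averages in a Hilbert Space}

\begin{lemma}\label{Lemma_averages}
Let $U$ be a measurable function of $z$ with values in a separable
Hilbert space $(E,|\cdot|)$, and let $P|U|^p<\infty$.
\begin{enumerate}
\item The sequence $\Gn U$ is tight in $E$.
\item $\sup_{f\in\cH(1)}|\Gn(fU)|=O_p(1)$.
\item If $f_n\in\cH(2B)$ is random and $|f_n|_{2,n}=o_p(1)$, then
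$|\Gn(f_nU)|=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_j$ be the law of $(Z_1,Z_{1+j})$. The measure $|Q_j-P\otimes P|$
has mass at most $2\beta(j)$ and is bounded above by $Q_j+P\otimes P$.
If $PU=0$, H\"{o}lder's inequality for this measure gives
\[
\left|\mathbb E\langle U(Z_1),U(Z_{1+j})\rangle_E\right|
\le(2\beta(j))^{1-2/p}\,(2P|U|^p)^{2/p}.
\]
Centering $U$ and summing over $j$, we obtain, with a constant that does
not depend on $U$,
\begin{equation}
\mathbb E|\Gn U|^2\lesssim(P|U|^p)^{2/p}.\label{EQ_variance}
\end{equation}

Fix $\epsilon>0$. Simple functions are dense in $L_p$, so $U$ is within
$\epsilon$ in $L_p$ of its conditional expectation given some finite
partition $A_1,\dots,A_m$ into sets of positive probability. By
(\ref{EQ_variance}),
\begin{equation}
\Gn U=\sum_{k=1}^ma_{nk}P(1_{A_k}U)+r_n,\qquad
a_{nk}=\frac{\Gn1_{A_k}}{P(A_k)}=O_p(1),\qquad
\mathbb E|r_n|^2\lesssim\epsilon^2.\label{EQ_partition}
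\end{equation}
The sum is bounded in probability in a fixed finite dimensional space,
and $\epsilon$ is arbitrary. As $E$ is complete, Point 1 follows.

Let $V(z)$ be the operator $f\mapsto f(x)U(z)$ from $\cH$ to $E$. Its
Hilbert--Schmidt norm is $\|\Phi(x)\||U(z)|\le c_K|U(z)|$. Hence
(\ref{EQ_variance}) and (\ref{EQ_partition}) also apply to $V$. Since
$\Gn(fU)=(\Gn V)f$, Point 2 follows. For Point 3, evaluate
(\ref{EQ_partition}), written for $V$, at $f_n$. The remainder has norm
at most $2B|r_n|$. For each of the $m$ other terms, Point 2 applied to
$1_{A_k}U$ and the Cauchy--Schwarz inequality give
\[
|P(1_{A_k}f_nU)|\le|f_n|_{2,n}\,(P_n|U|^2)^{1/2}+O_p(n^{-1/2})=o_p(1).
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{The Fitted Score}

\begin{lemma}\label{Lemma_score}
Let $D_n=\sup_{\nu\in\cR_0(1)}|P_ns_n\nu|$. Then
$D_n+|\delta|_{2,n}^2=o_p(n^{-1/2})$.
\end{lemma}

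\begin{proof}
For $\mu\in\cR_0(B)$ and $0<t\le1$, the point
$\mu_{n0}+t(\mu-\mu_{n0})$ lies in $\cR_0(B)$. As $\Delta_2$ is bounded,
(\ref{EQ_estimator}) and Taylor's theorem give
$-e_n\le tP_ns_n(\mu-\mu_{n0})+Mt^2$ for a constant $M$. Therefore
\[
P_ns_n(\mu_{n0}-\mu)\le\gamma_n:=\inf_{0<t\le1}(e_n/t+Mt)=o_p(n^{-1/2}).
\]
Put $b=B-\|\mu_0\|>0$ and choose $\mu=\mu_0-b\nu$ with $\nu\in\cR_0(1)$.
Taking the supremum over $\nu$ yields $bD_n+P_ns_n\delta\le\gamma_n$. Now
$(s_n-s)\delta\ge c\delta^2$ by Condition \ref{Condition_loss}, and
$Ps\delta=0$ by (\ref{EQ_foc}). Thus
\begin{equation}
bD_n+c|\delta|_{2,n}^2\le n^{-1/2}|\Gn(\delta s)|+\gamma_n.
\label{EQ_key}
\end{equation}
By Point 2 of Lemma \ref{Lemma_averages} the right side is
$O_p(n^{-1/2})$, so $|\delta|_{2,n}=o_p(1)$. Point 3 then shows that the
right side is $o_p(n^{-1/2})$.
\end{proof}

\subsection{The Sample Projection}

\begin{lemma}\label{Lemma_ridge}
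Uniformly in $h\in\cF$, $\|d\|=O_p(1)$ and $|d|_{2,n}=o_p(1)$.
\end{lemma}

\begin{proof}
Set $W_*=W$ if $W_n=\partial^2\ell_{\mu_{n0}}$, and $W_*=w$ if $W_n=w$.
In both cases $W_*$ is bounded, $W_n\ge c$, $|W_n-W_*|\lesssim|\delta|$,
and $PW_*gd=0$ by (\ref{EQ_foc}). The normal equation of
(\ref{EQ_ridge}) in the direction $d$ is
$P_nW_n(g-d)d=\rho\langle\Pi_0h+d,d\rangle$. Rearranged, it reads
\[
P_nW_nd^2+\rho\|d\|^2=P_n(W_n-W_*)gd
+n^{-1/2}\langle\Gn(gW_*\Phi),d\rangle-\rho\langle\Pi_0h,d\rangle.
\]
Let $A=(|d|_{2,n}^2+\rho\|d\|^2)^{1/2}$. By (\ref{EQ_bounded}) and Point
2 of Lemma \ref{Lemma_averages} with $U=W_*\Phi$, uniformly in $h$,
\[
A^2\lesssim|\delta|_{2,n}|d|_{2,n}+\left(O_p(n^{-1/2})+\rho\right)\|d\|
\le O_p(\rho^{1/2})\,A.
\]
The last step uses (\ref{EQ_penalty}) and the bound
$|\delta|_{2,n}=o_p(n^{-1/4})$ of Lemma \ref{Lemma_score}. Hence
$A^2=O_p(\rho)$, which gives both claims.
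\end{proof}

\subsection{Proof of Theorem \ref{Theorem_main}}

\paragraph{The expansion.}
By Condition \ref{Condition_loss}, $|s_n-s-W\delta|\lesssim\delta^2$. By
(\ref{EQ_foc}), $PW\delta g=0$. Hence
\[
\sqrt n\,|P_n(s_n-s)g|\lesssim
\left(\|\Gn(\delta W\Phi)\|+\sqrt n\,|\delta|_{2,n}^2\right)\|g\|.
\]
This is $o_p(1)$ uniformly in $h\in\cF$, by (\ref{EQ_bounded}), Lemma
\ref{Lemma_score} and Point 3 of Lemma \ref{Lemma_averages}. So
(\ref{EQ_expansion}) holds for $\Pi_0$. It holds for $\Pi_n$ as well,
because $h-\Pi_nh=g-d$ and, by Lemmas \ref{Lemma_score} and
\ref{Lemma_ridge},
\[
\sup_{h\in\cF}\sqrt n\,|P_ns_nd|\le\sqrt nD_n\sup_{h\in\cF}\|d\|=o_p(1).
\]

\paragraph{The Gaussian limit.}
We use the central limit theorem of Ibragimov (1962); see Ibragimov and
Linnik (1971, Theorem 18.5.3). Let $(u_i)$ be real, stationary and
centered, with $\mathbb E|u_1|^p<\infty$ for some $p>2$ and strong mixing
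coefficients satisfying $\sum_j\alpha(j)^{1-2/p}<\infty$. Then
$n^{-1/2}\sum_{i\le n}u_i$ converges in distribution to a centered,
possibly degenerate, normal law with variance
$\sum_{j\in\mathbb Z}\mathbb Eu_1u_{1+j}$.

Let $\xi_n=\Gn(s\Phi)$. Since $\alpha(j)\le\beta(j)$, this theorem,
(\ref{EQ_foc}) and Condition \ref{Condition_uncorrelated} show that
$\langle\xi_n,f\rangle=\sqrt nP_nsf$ converges to $N(0,Ps^2f^2)$ for
every $f\in\cH$. By Lemma \ref{Lemma_averages}, $\xi_n$ is tight. It
therefore converges in distribution to a centered Gaussian element $\xi$
of $\cH$ with
$\mathbb E\langle\xi,f\rangle\langle\xi,f'\rangle=Ps^2ff'$. By
(\ref{EQ_bounded}), the map
$\xi\mapsto(\langle\xi,h-\Pi_0h\rangle)_{h\in\cF}$ is continuous into
$l^\infty(\cF)$. Together with (\ref{EQ_expansion}), this proves Point 1.
For finite $\cF$, diagonalizing the covariance matrix of the limit shows
that $S_n$ and $\hat S_n$ converge in distribution to $S$.

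\paragraph{The eigenvalues.}
Let $q=2p/(p-2)>2$. Since $|s_n-s|\lesssim|\delta|$, H\"{o}lder's
inequality gives, for each $h\in\cF$,
\[
|s_n(h-\Pi_nh)-sg|_{2,n}\lesssim|\delta|_{2,n}\|g-d\|
+(P_n|s|^p)^{1/p}\left(|d|_\infty^{q-2}|d|_{2,n}^2\right)^{1/q}.
\]
The right side is $o_p(1)$ by Lemmas \ref{Lemma_score} and
\ref{Lemma_ridge}. With $g'=h'-\Pi_0h'$, the Cauchy--Schwarz inequality
and the ergodic theorem then give
\[
\Sigma_n(h,h')=P_ns^2gg'+o_p(1)=\Sigma(h,h')+o_p(1).
\]
The ordered eigenvalues of a symmetric $R\times R$ matrix are continuous
in its entries. Hence $\omega_{nk}\to\omega_k$ in probability and
$\hat S-S=o_p(1)$. This proves Point 2.\ \rule{0.5em}{0.5em}

\section{Appendix 2: Details for Example \ref{Example_closure}
\label{Section_details}}

The functions $1,\varphi_1,\varphi_2,\dots$ are continuous, uniformly
bounded and linearly independent, as S16 requires. Every $f\in\cR_0$ has
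$f(0)=0$ and $\|f\|^2=\sum_vv^4f(1/v)^2$. In particular,
$\|\mu_0\|^2=\sum_vv^{-6/5}<\infty$.

Among the observations with $X_i=1/v$, let $n_v$ be their number,
$\bar Y_v$ their mean response and $E_v$ the sum of their errors. Let
$E_0$ be the sum of the errors with $X_i=0$. Consider only those $v\ge1$
with $n_v>0$, and put $t_v=n_v/(nv^4)$. If $\kappa\ge0$ is the Lagrange
multiplier of the norm constraint, then
\[
\mu_{n0}(1/v)=\frac{t_v\bar Y_v}{t_v+\kappa},\qquad
\Pi_nh(1/v)=\frac{t_v}{t_v+\rho}.
\]
Consequently, $\hat S_n$ is the square of
\begin{equation}
\frac1{\sqrt n}\Big(E_0+\sum_va_vE_v\Big)
+\frac1{\sqrt n}\sum_va_vn_vv^{-13/5},\qquad
a_v=\frac{\kappa}{t_v+\kappa}\cdot\frac{\rho}{t_v+\rho}.
\label{EQ_example}
\end{equation}

Arrange the indices by increasing $t_v$. This order depends only on the
covariates, and $a_v\in[0,1]$ is nonincreasing along it. Summation by
parts bounds $|\sum_va_vE_v|$ by the largest absolute partial sum of the
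$E_v$. By Kolmogorov's inequality, conditionally on the covariates, the
first term of (\ref{EQ_example}) is $O_p(1)$.

For the second term, let $m=\lceil n^{1/6}\rceil$ and
$J=\{m+1,\dots,2m\}$. The following statements hold with probability
tending to one. By Chebyshev's inequality and a union bound,
$n_v\asymp n^{4/5}$ and $t_v\asymp n^{-13/15}$ uniformly in $v\in J$.
Given the covariates, $\sum_{v\in J}n_v\bar Y_v^2$ is noncentral
chi-square with $m$ degrees of freedom, so it exceeds $m/2$. Hence
\[
\sum_{v\in J}v^4\bar Y_v^2\gtrsim m^5n^{-4/5}\ge n^{1/30}.
\]
This forces $\kappa>\min_{v\in J}t_v$. Otherwise
$|\mu_{n0}(1/v)|\ge|\bar Y_v|/2$ on $J$, which contradicts
$\|\mu_{n0}\|\le B$. Also $\rho>\max_{v\in J}t_v$, by
(\ref{EQ_penalty}). Thus $a_v\gtrsim1$ on $J$. All summands in the second
term of (\ref{EQ_example}) are nonnegative, so that term is at least a
constant times
\[
n^{-1/2}\,m\,n^{4/5}\,m^{-13/5}\asymp n^{1/30}.
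\]
Therefore $\hat S_n\to\infty$ in probability.\ \rule{0.5em}{0.5em}

\end{document}
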